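\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}\newcommand{\cZ}{\mathcal Z}
\newcommand{\vs}{\underline s}\newcommand{\vz}{\underline z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\ex}{ex}\DeclareMathOperator{\spn}{span}
\newcommand{\east}{\mathsf{east}}\newcommand{\north}{\mathsf{north}}
\newcommand{\half}{\mathsf{half}}

\title{List Decoding for Oblivious Arbitrarily Varying MACs:\\ Tur\'an Numbers and a 4/3 Law}
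\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how the smallest list size $L^*$ of an oblivious arbitrarily varying multiple access channel (AVMAC) can grow, and how hard it is to compute. Here $L^*$ is the least list size at which deterministic codes give every user a positive rate with vanishing average error. Earlier work relates $L^*$ to a maximization over bipartite graphs. We show that this maximization contains the bipartite Tur\'an problem.

Let $\cF$ be any finite family of bipartite graphs, each with at least two edges and no isolated vertex. We construct one finite two-user AVMAC such that, for every $N>2$, under input constraints $\Gamma\le N^{-2}$ and state constraint $(N-2)\Gamma$, $L^*$ is \emph{exactly} the largest number of edges in an $\cF$-free bipartite graph on $N$ vertices. There are versions for more users and for unconstrained channels. Consequently, for suitable fixed channels, $L^*$ grows as any prescribed rational power of $1/\Gamma$ strictly between $1$ and $2$, decides the existence of finite projective planes, or is NEXP-hard to compute.

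A fractional exponent already occurs with binary inputs and output. Suppose that with probability $1-\delta$ the jammer may replace a two-user binary channel by one from a fixed finite set that contains the two constant-output channels and is closed under flipping the output. As $\delta\to0$, $L^*$ is either infinite or of order $\delta^{-1}$, $\delta^{-4/3}$ or $\delta^{-2}$, and we determine which. The exponent $4/3$ is that of Littlewood's inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}
An \emph{oblivious arbitrarily varying channel} (AVC) \cite{BBT60} is controlled by a jammer who knows the code but not the message. On many such channels the jammer can imitate the sender so well that the receiver cannot tell the true codeword from a few forged ones. \emph{List decoding} lets the receiver output all of them. The basic parameter is then the smallest list size that allows a positive rate. For one sender and no constraints, a sequence of linear programs finds it \cite{BNP95,Hug97}.

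With two senders, a list of message pairs has a shape as well as a size. It is a bipartite graph whose vertices are messages, and the jammer may be able to forge one graph but not another with the same number of edges. Cai \cite{Cai16} characterized the smallest list size of an unconstrained arbitrarily varying multiple access channel (AVMAC) by a maximization over these graphs. Zhang \cite{Zha20} took up the problem of finding it under input and state constraints, and gave bounds of the same form.

These results leave the maximization unevaluated. Earlier bounds use only matchings and complete bipartite graphs \cite{Nit13}, and one might hope that a few simple shapes always suffice and lead to a usable formula. We prove that they do not.

Our first result is that \emph{any} finite family of shapes with at least two edges can be the obstruction. We build a channel on which the jammer pays for each vertex it forges and can forge only graphs that avoid the family. When the constraints are small, its smallest list size equals a Tur\'an number. A formula for the smallest list size would therefore solve Zarankiewicz's problem and determine the orders of all finite projective planes. We also deduce, with no complexity assumption, that no such formula can be evaluated in polynomial time.

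These channels are designed for the purpose and have large alphabets. Our second result shows that extremal graphs matter for very small channels too. Let two users each send a bit. With probability $\delta$ the receiver gets their XOR. Otherwise it gets the jammer's choice among $0$, $1$, either input, and the negation of either input. The smallest list size of this channel is $\Theta(\delta^{-4/3})$. Lists built from Hadamard matrices attain this order, while matchings and complete bipartite graphs give only $O(\delta^{-1})$. We classify a natural class of binary channels containing this one, and find exactly three finite exponents.

\section{Problem formulation}\label{sec:problem}
A $K$-user AVMAC has finite input alphabets $\cX_1,\dots,\cX_K$, a finite state alphabet $\cS$, a finite output alphabet $\cZ$, and a memoryless law $W(z|x_1,\dots,x_K,s)$. There are cost functions $f_k\colon\cX_k\to\mathbb R_{\ge0}$ and $g\colon\cS\to\mathbb R_{\ge0}$. The cost of a sequence is the average cost of its letters. Every codeword of user $k$ must have cost at most $\Gamma_k$. A state sequence is \emph{admissible} if its cost is at most $\Lambda$, where $\Lambda\ge\min_s g(s)$. An \emph{unconstrained} channel is the case $f_k=g=0$, $\Gamma_k=\Lambda=1$.

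A code of blocklength $n$ assigns a codeword to each of the $M_k$ messages of user $k$. Its decoder maps each output sequence to a list of at most $L$ message tuples. The messages are independent and uniform. The error probability is the maximum, over admissible state sequences, of the probability that the transmitted tuple is not in the list.

The \emph{smallest list size} $L^*$ is the least $L$ for which there are $R>0$ and codes with all $M_k\ge2^{nR}$ whose error probability tends to $0$ as $n\to\infty$. If there is no such $L$, then $L^*=\infty$. This paper concerns $L^*$, and not the shape of the capacity region.

\section{Organization of the paper}
Sec.~\ref{sec:prior} reviews related work and Sec.~\ref{sec:results} states our results. Sec.~\ref{sec:notation} and Sec.~\ref{sec:prelim} collect notation and quoted facts. Sec.~\ref{sec:coding} reduces the coding problem to a question about graphs. Sec.~\ref{sec:turan} constructs the channels that realize Tur\'an numbers, Sec.~\ref{sec:hard} proves hardness, and Sec.~\ref{sec:binary} treats binary channels. Sec.~\ref{sec:open} lists open questions.

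\section{Prior work}\label{sec:prior}
\subsection{One user}
Csisz\'ar and Narayan \cite{CN88} showed that symmetrizability governs unique decoding. Blinovsky, Narayan and Pinsker \cite{BNP95} and Hughes \cite{Hug97} found the smallest list size without constraints. With constraints, it was bounded by Sarwate and Gastpar \cite{SG12} and characterized by Zhang, Jaggi and Budkuley \cite{ZJB20}. For the Gaussian channel it grows linearly in the ratio of the jammer's power to the sender's \cite{HK19}.

\subsection{Two users}
Without constraints, Gubner \cite{Gub90} and Ahlswede and Cai \cite{AC99} determined when $L^*=1$. Pereg and Steinberg \cite{PS19} studied unique decoding with constraints. Nitinawarat \cite{Nit13} defined a symmetrizability $\Omega$ through matchings and complete bipartite graphs, and proved $\Omega+1\le L^*\le(\Omega+1)^2$ for unconstrained channels. He also showed that for these channels every $L\ge L^*$ achieves the whole random code capacity region. Cai \cite{Cai16} closed the gap by admitting all bipartite graphs, and Zhang \cite{Zha20} attached costs to them. These two papers are the closest to ours. We are not aware of earlier results that realize Tur\'an numbers or fractional exponents as $L^*$, or that prove $L^*$ hard to compute.

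\subsection{Extremal graphs and bilinear forms}
Zarankiewicz's problem asks for the largest bipartite graphs without a given complete bipartite subgraph \cite{KST54}. Its connection with projective planes is due to Reiman \cite{Rei58}. We use theorems of Bukh and Conlon \cite{BC18} and of Ruzsa and Szemer\'edi \cite{RS78} on the growth of Tur\'an numbers. Computation has been encoded in hypergraph Tur\'an densities by Li and Liu \cite{LL26}. Our hardness proof uses the tiling problem of Gottesman and Irani \cite{GI13} and a device of Dawar and Kopczy\'nski \cite{DK17}. The passage from row and column norms to the exponent $4/3$ is Littlewood's \cite{Lit30}, and Hadamard matrices are the standard examples showing that it is sharp.

\section{Main results}\label{sec:results}
A \emph{$K$-graph} has disjoint finite parts $\cV_1,\dots,\cV_K$, with union $\cV$, and a set $\cE$ of edges, each containing one vertex from every part. Isomorphisms and embeddings send part $k$ to part $k$. Subgraphs need not be induced. A \emph{configuration} is a $K$-graph with at least one edge and no isolated vertex. Every nonempty list of message tuples is a configuration.

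An \emph{assignment} $a$ gives each $v\in\cV_k$ a symbol $a_v\in\cX_k$. We write $a_e$ and $a_{-e}$ for its restrictions to an edge $e$ and to $\cV\setminus e$.

\begin{definition}\label{def:symm}
Conditional distributions $(Q_e)_{e\in\cE}$ on $\cS$ \emph{symmetrize} a configuration if, for all $a$ and $z$,
\begin{equation}\label{eq:symm}
\Phi(z|a):=\sum_s W(z|a_e,s)\,Q_e(s|a_{-e})\quad\text{does not depend on }e.
\end{equation}
\end{definition}

The idea is Cai's \cite{Cai16}. In \cite{Zha20} it is written with a single kernel and with edges compared through automorphisms. Extremal graphs need not have any symmetry, so we use one kernel per edge and compare all edges. Sec.~\ref{sec:coding} proves the coding statements for this version.

Let $\cF$ be a finite nonempty family of configurations, each with at least two edges. A $K$-graph is \emph{$\cF$-free} if it contains no member of $\cF$. Taking maxima over $\cF$-free configurations, define
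\[
\ex(N;\cF):=\max\{|\cE|\colon|\cV|\le N\},\qquad
\ex_{\Gamma}(t;\cF):=\max\Big\{|\cE|\colon\sum_{k=1}^K(|\cV_k|-1)\Gamma_k\le t\Big\}.
\]

\begin{theorem}[Tur\'an numbers are list sizes]\label{thm:turan}
For every $K\ge2$ and every such $\cF$, there is a finite $K$-user AVMAC $\cA_\cF$, with a deterministic law and $\{0,1\}$-valued costs, that has the following properties.
\begin{enumerate}
\item For all $\Gamma_1,\dots,\Gamma_K,\Lambda\in(0,1)$,
\[
\ex_\Gamma(\Lambda;\cF)\le L^*\le\ex_\Gamma\Big(\ln\frac1{1-\Lambda};\cF\Big).
\]
\item If $N>K$ is an integer, all $\Gamma_k$ equal $\Gamma\in(0,N^{-2}]$, and $\Lambda=(N-K)\Gamma$, then
\[
L^*=\ex(N;\cF).
\]
\item Let $\gamma,\lambda\in(0,1)$. There is an unconstrained channel $\cA_\cF(\gamma,\lambda)$ on the same alphabets, whose transition probabilities are fixed integer polynomials in $\gamma$ and $\lambda$, for which
\[
L^*=\ex\Big(K+\Big\lfloor\frac{\ln(1-\lambda)}{\ln(1-\gamma)}\Big\rfloor;\cF\Big).
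\]
\end{enumerate}
\end{theorem}

In the next two corollaries all users have the same input constraint $\Gamma$.

\begin{corollary}[Growth]\label{cor:growth}
Fix $\Lambda\in(0,1)$ and let $\Gamma\to0$. For every rational $r\in(1,2)$, some fixed two-user AVMAC has $L^*=\Theta(\Gamma^{-r})$. Some fixed three-user AVMAC has $L^*=\Gamma^{-2+o(1)}$ and yet $L^*=o(\Gamma^{-2})$.
\end{corollary}

\begin{corollary}[Projective planes]\label{cor:plane}
One fixed two-user AVMAC has the following property for every integer $q\ge2$. Let $m=q^2+q+1$, $0<\Gamma\le(2m)^{-2}$ and $\Lambda=(2m-2)\Gamma$. Then $L^*\ge(q+1)m$ if and only if a projective plane of order $q$ exists.
\end{corollary}

For example, with $\Gamma=10^{-5}$ and $\Lambda=0.00312$, lists of size $2040$ suffice on this channel if and only if there is no projective plane of order $12$.

\begin{theorem}[Hardness]\label{thm:hard}
For some fixed two-user AVMAC, it is NEXP-hard to decide whether $L^*>L$, given $L$ and rational constraints in binary. The same holds for unconstrained two-user channels over some fixed alphabets, given $L$ and rational transition probabilities in binary. Hence neither problem has a polynomial-time algorithm. An algorithm running in time polynomial in $L$ and the input length would imply $\mathrm{EXP}=\mathrm{NEXP}$.
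\end{theorem}

By contrast, the unconstrained single-user question over fixed alphabets is a linear program of size polynomial in $L$ (Remark~\ref{rem:single}).

We turn to two users with $x,y,z\in\{\pm1\}$. A channel is identified with its \emph{mean function} $(x,y)\mapsto\E[z|x,y]$. Fix a mean function $w$ and a finite set $\cJ$ of mean functions with $1\in\cJ$ and $\cJ=-\cJ$. Consider the unconstrained AVMAC with state set $\cJ$ and
\begin{equation}\label{eq:binary}
\E[z|x,y,s]=\delta\,w(x,y)+(1-\delta)\,s(x,y).
\end{equation}

\begin{theorem}[Trichotomy]\label{thm:binary}
Let $\cH=w+\spn\cJ$. If $\cH$ contains a function of $x$ alone or of $y$ alone, constants included, then $L^*=\infty$ for all small $\delta$. Otherwise, as $\delta\to0$,
\[
L^*=\begin{cases}
\Theta(\delta^{-2})&\text{if $\cH$ meets $\spn\{1,x,y\}$,}\\
\Theta(\delta^{-4/3})&\text{if $\spn\cJ=\spn\{1,x,y\}$,}\\
\Theta(\delta^{-1})&\text{in all other cases.}
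\end{cases}
\]
The implied constants depend only on $w$ and $\cJ$.
\end{theorem}

All three cases occur. Take, respectively, $w=(x+y)/2$ with $\cJ=\{\pm1\}$; $w=xy$ with $\cJ=\{\pm1,\pm x,\pm y\}$; and $w=xy$ with $\cJ=\{\pm1\}$. The second is the channel of Sec.~\ref{sec:intro}.

\section{Notation}\label{sec:notation}
\noindent\textbf{Vectors and sets.} Length-$n$ sequences are underlined, and $\vs(t)$ is the $t$-th letter of $\vs$. We put $[T]=\{1,\dots,T\}$. The subgraph of $\cB$ induced on $U$ is $\cB[U]$. For $K=2$ the two parts are called left and right.

\noindent\textbf{Functions.} The function $\log$ has base $2$, and $\|\cdot\|$ is the supremum norm. A function $h\colon\{\pm1\}^\cV\to\mathbb R$ has the expansion $h(a)=\sum_{U\subseteq\cV}\hat h(U)\prod_{v\in U}a_v$.

\noindent\textbf{Probability.} Given distributions $P_k$ on $\cX_k$, we write $P$ for the corresponding product distribution on the assignments to any set of vertices. The joint type of a tuple of sequences is their empirical joint distribution.

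\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Probability.} We use Markov's and Hoeffding's inequalities. We also use the bound
\begin{equation}\label{eq:khin}
\E|y_1+\dots+y_D|\ge\sqrt{D/3}
\end{equation}
for independent uniform signs. It follows from H\"older's inequality, since the second moment is $D$ and the fourth is at most $3D^2$.

\noindent\textbf{Extremal graphs.}
\begin{lemma}[\cite{BC18}]\label{lem:bc}
For every rational $r\in(1,2)$ there is a finite family of graphs such that the largest $N$-vertex graph containing none of them has $\Theta(N^r)$ edges.
\end{lemma}

\begin{lemma}[\cite{RS78}]\label{lem:rs}
The largest number of edges in a $3$-uniform hypergraph on $N$ vertices in which no six vertices carry three edges is both $o(N^2)$ and $N^{2-o(1)}$.
\end{lemma}

\noindent\textbf{Tilings.}
\begin{lemma}[{\cite[Theorem 2.2]{GI13}}]\label{lem:gi}
There is a fixed finite set of tiles, with fixed rules for horizontally and vertically adjacent tiles and one designated tile, for which the following problem is NEXP-complete. Given $q$ in binary, decide whether the $q\times q$ grid has a \emph{valid tiling}, meaning one that obeys the rules and has the designated tile in all four corners.
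\end{lemma}

\section{List decoding oblivious AVMACs at small positive rates}\label{sec:coding}
The two statements below are in the spirit of \cite{CN88,Hug97,Cai16,Zha20}. We give short proofs for $K$ users and for Definition~\ref{def:symm}. Given input distributions $P_k$, the \emph{cost} of a kernel $Q_e$ is $\sum_{b,s}P(b)Q_e(s|b)g(s)$, where $b$ ranges over the assignments to $\cV\setminus e$.

\begin{proposition}[Achievability]\label{prop:ach}
Let each $P_k$ have full support and satisfy $\E_{P_k}f_k<\Gamma_k$. If no configuration with $L+1$ edges is symmetrized by kernels that all have cost at most $\Lambda$, then $L^*\le L$.
\end{proposition}

\begin{proposition}[Converse]\label{prop:conv}
Let $(Q_e)$ symmetrize a configuration with edge set $\cE$. Suppose that for every $e$, whenever the vertices outside $e$ are given sequences obeying the input constraints, the state sequence drawn letter by letter from $Q_e$ is admissible with probability one. Then $L^*\ge|\cE|$.
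\end{proposition}

\subsection{Decoding rules}
Assume the hypothesis of Proposition~\ref{prop:ach}, and fix a configuration $\cB$ with $L+1$ edges. For each edge $e$, let $C_e$ be the set of distributions
\[
(a,z)\mapsto P(a)\sum_sW(z|a_e,s)Q(s|a_{-e})
\]
with $Q$ of cost at most $\Lambda$. These sets are nonempty, compact and convex. They have no common point, because $P$ has full support. Hence $\prod_eC_e$ can be strictly separated from the diagonal subspace. This gives functions $\phi_e(a,z)$ with
\begin{equation}\label{eq:zero}
\sum_{e\in\cE}\phi_e=0
\end{equation}
and $\sum_e\min_{C_e}\E\phi_e>0$. After adding constants that sum to zero, we have $\E\phi_e\ge2\eta>0$ on $C_e$ for every $e$.

Let $\psi_e(b,s)$ be the mean of $\phi_e$ when $a_{-e}=b$, $a_e\sim P$ and $z\sim W(\cdot|a_e,s)$. Then $\E\psi_e\ge2\eta$ under every distribution of $(b,s)$ with $b\sim P$ and $\E g\le\Lambda$. By compactness there is $\xi>0$ such that
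\begin{equation}\label{eq:drift}
\E\psi_e\ge\eta\quad\text{whenever $\E g\le\Lambda$ and the law of $b$ is within $\xi$ of $P$.}
\end{equation}
Fix one representative of each of the finitely many isomorphism classes of $\cB$, and use the same $\eta$ and $\xi$ for all of them.

A \emph{trial} consists of a representative $\cB$, an edge $e$, and an injection of each $\cV_k$ into the messages of user $k$. Its \emph{root} is the message tuple placed on $e$. At each time $t$, the codewords of the trial define an assignment $a(t)$. The trial \emph{passes} if
\[
\sum_{t=1}^n\phi_e(a(t),\vz(t))>0.
\]
The decoder outputs each message tuple for which all trials with that root pass.

\subsection{Codebook construction}
Give user $k$ a codebook of $M=\lceil2^{nR}\rceil$ words, with all letters drawn independently from $P_k$. Call a trial \emph{typical} if the joint type of its non-root codewords is within $\xi$ of $P$. By Hoeffding's inequality there is $c>0$, independent of $R$, such that the following hold for large $n$.
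\begin{itemize}
\item A given codeword violates its constraint with probability at most $2^{-cn}$. A given trial is atypical with probability at most $2^{-cn}$.
\item Fix an admissible $\vs$ and typical non-root codewords of a trial, and transmit its root. Over the root codewords and the channel, the trial fails with probability at most $2^{-2cn}$. Indeed, its summands are independent and bounded, and their average mean is at least $\eta$ by \eqref{eq:drift}.
\end{itemize}
A trial uses at most $v=K(L+1)$ messages. Choose $R>0$ so small that the numbers of trials and of codewords are both at most $2^{cn/2}$ for large $n$.

For a realized code, call a trial \emph{bad for $\vs$} if it is typical and fails with probability more than $2^{-cn}$ when its root is sent under $\vs$. By Markov's inequality, conditionally on all codewords outside its root, a trial is bad for a given admissible $\vs$ with probability at most $2^{-cn}$.

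Call a sequence of trials \emph{fresh} if the root of each shares no message with any earlier trial. The earlier trials then do not depend on the codewords of that root. Conditioning successively, a given fresh sequence of $\ell$ trials is entirely bad with probability at most $2^{-c\ell n}$. Fix an integer $\ell>2\log|\cS|/c$. The probability that some admissible $\vs$ has a fresh sequence of $\ell$ bad trials is at most $|\cS|^n2^{-c\ell n/2}$, which tends to $0$.

So there is a code in which all codewords obey the constraints, all trials are typical, and no admissible $\vs$ has a fresh sequence of $\ell$ bad trials.

\subsection{Unambiguity of decoding}
Any $L+1$ distinct message tuples form a copy of some representative $\cB$. The $L+1$ trials on this copy cannot all pass, by \eqref{eq:zero}. Hence the list has at most $L$ members.

\subsection{Achievability}
Fix an admissible $\vs$ and a maximal fresh sequence of bad trials. It uses fewer than $\ell v$ messages, and by maximality the root of every bad trial contains one of them. The transmitted tuple contains one with probability at most $\ell v/M$. If it contains none, a union bound shows that it is left out of the list with probability at most $2^{cn/2}2^{-cn}$. This proves Proposition~\ref{prop:ach}.\hfill$\square$

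\subsection{Converse}
Take any code. Give every vertex an independent uniform message of the corresponding user, and choose an independent uniform edge $e$. The users send the messages on $e$, and the jammer applies $Q_e$ to the other codewords. The state is admissible and independent of the transmitted tuple.

By \eqref{eq:symm}, the output is independent of $e$ given all the messages. If the messages within each part are distinct, the edges carry distinct tuples, and at most $L$ of them are listed. Some admissible state sequence therefore causes error probability at least
\[
1-\frac{L}{|\cE|}-\sum_k\binom{|\cV_k|}{2}\frac1{M_k}.
\]
At positive rates this does not vanish when $L<|\cE|$. This proves Proposition~\ref{prop:conv}.\hfill$\square$

\subsection{Unconstrained channels}
Without constraints the two propositions give a characterization of the kind obtained in \cite{Cai16}:
\begin{equation}\label{eq:cai}
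L^*=\sup\{|\cE|\colon\text{the configuration is symmetrizable}\}.
\end{equation}

\begin{remark}\label{rem:single}
For $K=1$ there is only one configuration with $L+1$ edges. After averaging over permutations, all $Q_e$ are the same function of the type of $a_{-e}$. For fixed alphabets, \eqref{eq:symm} is then a linear program of size polynomial in $L$.
\end{remark}

\section{AVMACs with forbidden configurations}\label{sec:turan}
\subsection{Model}
A familiar symmetrizable channel outputs the true and forged symbols as an unordered collection. Our channel outputs them as the vertices of a graph. The jammer supplies the graph, but it must be $\cF$-free, and the true inputs always sit on one of its edges.

Let $T$ be the largest number of vertices in a member of $\cF$.
\begin{itemize}
\item \emph{Inputs.} Let $\cX_k=\{0\}\cup[T]$. The symbol $0$ costs $0$ and all others cost $1$.
\item \emph{Outputs.} A \emph{picture} is an $\cF$-free $K$-graph on at most $T$ vertices, each with a label in $[T]$. Isolated vertices and repeated labels are allowed, and so is the empty picture $\varnothing$. The outputs are the pictures and a symbol $\bot$.
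\item \emph{States.} A state is either $\bot$, or an $\cF$-free $K$-graph with one marked edge and at most $T$ \emph{outer} vertices not on that edge. Only the outer vertices carry labels, again in $[T]$. The state $s_0$ with no outer vertex costs $0$, and all others cost $1$.
\item \emph{Law.} The state $\bot$ produces $\bot$. For any other state, delete the $k$-th vertex of the marked edge if $x_k=0$, and label it $x_k$ otherwise. Then forget the mark. The output is the resulting picture if it has at most $T$ vertices, and $\bot$ if it has more.
\end{itemize}
Pictures and states are taken up to isomorphisms that preserve labels and marks, so all alphabets are finite. This defines $\cA_\cF$. Under an assignment, call a vertex \emph{active} if its symbol is nonzero.

\subsection{Symmetrizable configurations}
\begin{lemma}\label{lem:honest}
Every $\cF$-free configuration $\cB$ is symmetrized by kernels with $Q_e(s_0|0)=1$ for all $e$.
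\end{lemma}
\begin{proof}
Given $a_{-e}$, let $A$ be the set of active vertices outside $e$. If $|A|>T$, choose $\bot$. Otherwise choose $\cB[A\cup e]$, with $e$ marked and $A$ labelled by $a_{-e}$. If $a$ has more than $T$ active vertices, the output is $\bot$. If not, it is the labelled subgraph of $\cB$ induced on the active vertices. Neither outcome depends on $e$.
\end{proof}

The next lemma shows that no other strategy is cheaper. We state it for \emph{signed kernels}, whose entries are real and sum to $1$ over $s$, because part 3 of the theorem needs this generality.

\begin{lemma}\label{lem:rigid}
Let signed kernels $(Q_e)$ satisfy \eqref{eq:symm} for $\cA_\cF$ and a configuration $\cB$. Then $Q_e(s_0|b)=0$ for every $e$ and every $b\ne0$. If $\cB$ is not $\cF$-free, then also $Q_e(s_0|0)=0$ for every $e$.
\end{lemma}
\begin{proof}
The output is $\varnothing$ exactly when the state is $s_0$ and all inputs are $0$. Thus, for every edge $e$,
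\[
\Phi(\varnothing|a)=Q_e(s_0|a_{-e})\,\mathbf 1\{a_e=0\}.
\]
Let $a_e=0$ and $a_{-e}=b\ne0$. Some edge contains an active vertex, and computing with that edge gives $\Phi(\varnothing|a)=0$. This proves the first claim. The same formula shows that $p:=\Phi(\varnothing|0)$ equals $Q_e(s_0|0)$ for every $e$.

Now let $F\subseteq\cB$ be a copy of a member of $\cF$, and give its vertices distinct labels in $[T]$. For a set $U$ of vertices of $F$, let $a^U$ assign these labels on $U$ and $0$ elsewhere. Let $\cZ_U$ be the set of pictures whose vertices correspond bijectively, by part and label, to those of $U$.

Fix any edge $e$ of $\cB$. Since $|U|\le T$, the input $a^U_e$ and a state $s$ produce a picture in $\cZ_U$ exactly when $s\ne\bot$ and the outer vertices of $s$ correspond to $U\setminus e$. This set of states depends only on $U\setminus e$, and so does $a^U_{-e}$. Hence $\Phi(\cZ_U|a^U)$ is unchanged when a vertex of $e$ is removed from $U$. Every vertex lies on some edge, so we can remove the vertices one at a time and obtain
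\begin{equation}\label{eq:faithful}
\Phi(\cZ_U|a^U)=\Phi(\varnothing|0)=p.
\end{equation}

Take $U$ to be the whole vertex set of $F$, and let $z\in\cZ_U$. Identify the vertices of $z$ with $U$ through their labels. Since $z$ is $\cF$-free, some edge $e$ of $F$ is missing from $z$. But every picture produced from the input $a^U_e$ contains an edge with the labels of $e$. Computing with $Q_e$ therefore gives $\Phi(z|a^U)=0$. Summing over $z\in\cZ_U$ and using \eqref{eq:faithful} gives $p=0$.
\end{proof}

\subsection{Constrained channels}
\begin{proof}[Proof of Theorem~\ref{thm:turan}, parts 1 and 2]
For the lower bound, let $\cB$ be $\cF$-free with $\sum_k(|\cV_k|-1)\Gamma_k\le\Lambda$, and use the kernels of Lemma~\ref{lem:honest}. At each time, the cost of the state is at most the number of active vertices outside $e$. The average cost is therefore always at most $\sum_k(|\cV_k|-1)\Gamma_k$. Proposition~\ref{prop:conv} gives $L^*\ge|\cE|$.

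For the upper bound, put $t=\ln\frac1{1-\Lambda}$ and $L=\ex_\Gamma(t;\cF)$. Every $\cF$-free configuration with $L+1$ edges has $\sum_k(|\cV_k|-1)\Gamma_k>t$. There are finitely many of them, so these inequalities persist when each $\Gamma_k$ is replaced by a slightly smaller $\gamma_k>0$. Let $P_k(0)=1-\gamma_k$, and spread the remaining mass uniformly over $[T]$.

Consider kernels that symmetrize a configuration with $L+1$ edges. If it is not $\cF$-free, each kernel has cost $1>\Lambda$, by Lemma~\ref{lem:rigid}. If it is $\cF$-free, the same lemma shows that each has cost at least
\[
P(b\ne0)=1-\prod_k(1-\gamma_k)^{|\cV_k|-1}>1-\exp(-t)=\Lambda.
\]
Proposition~\ref{prop:ach} gives $L^*\le L$.

For part 2, put $m=N-K$. Since $m(m+1)\Gamma<1$,
\begin{equation}\label{eq:round}
m\Gamma\le\ln\frac1{1-m\Gamma}\le\frac{m\Gamma}{1-m\Gamma}<(m+1)\Gamma.
\end{equation}
Both bounds in part 1 are therefore equal to $\ex(N;\cF)$.
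\end{proof}

\subsection{Unconstrained channels}
The channel $\cA_\cF(\gamma,\lambda)$ first replaces each input by $0$ with probability $1-\gamma$ and the state by $s_0$ with probability $1-\lambda$, all independently. It then applies $\cA_\cF$.

\begin{proof}[Proof of Theorem~\ref{thm:turan}, part 3]
By \eqref{eq:cai}, it suffices to show that a configuration is symmetrizable exactly when it is $\cF$-free and
\begin{equation}\label{eq:size}
(1-\gamma)^{|\cV|-K}\ge1-\lambda.
\end{equation}

A kernel $Q_e$ acts through $R_e=\lambda Q_e+(1-\lambda)\mathbf 1_{s_0}$. The kernels $R_e$ of this form are exactly those with $R_e(s_0|b)\ge1-\lambda$ for all $b$.

Let $D$ be the operator that averages a function of an assignment over independent replacements of each symbol by $0$ with probability $1-\gamma$. It is a tensor power of a triangular matrix with diagonal $(1,\gamma,\dots,\gamma)$. So it is invertible, and it preserves constants. We may therefore write $R_e=D\tilde Q_e$ for unique signed kernels $\tilde Q_e$. With $W$ the law of $\cA_\cF$, the output law of the new channel is $D$ applied to
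\[
a\mapsto\sum_sW(z|a_e,s)\,\tilde Q_e(s|a_{-e}).
\]
Hence $(Q_e)$ symmetrize the configuration for the new channel if and only if $(\tilde Q_e)$ satisfy \eqref{eq:symm} for $\cA_\cF$.

Suppose they do. By Lemma~\ref{lem:rigid}, if $b$ has $j$ active vertices, then
\[
1-\lambda\le R_e(s_0|b)=(1-\gamma)^j\,\tilde Q_e(s_0|0).
\]
Taking $j=0$ gives $0<\tilde Q_e(s_0|0)\le1$, so the configuration is $\cF$-free by the same lemma. Taking $j=|\cV|-K$ gives \eqref{eq:size}.

Conversely, let an $\cF$-free configuration satisfy \eqref{eq:size}, and take $\tilde Q_e$ from Lemma~\ref{lem:honest}. Then $R_e=D\tilde Q_e$ is a kernel with $R_e(s_0|b)\ge(1-\gamma)^{|\cV|-K}\ge1-\lambda$, as required.
\end{proof}

\subsection{Growth rates and projective planes}
\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Take the family in Lemma~\ref{lem:bc} and delete any isolated vertices, which has no effect for large $N$. Let $\cF$ consist of all ways of regarding its bipartite members as configurations. Every graph has a bipartite subgraph with at least half its edges, so $\ex(N;\cF)=\Theta(N^r)$. By Theorem~\ref{thm:turan}, $L^*$ lies between two values of $\ex(N;\cF)$ with $N=\Theta(1/\Gamma)$.

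For three users, let $\cF$ consist of the configurations with three edges and at most six vertices. A random partition into three parts retains a fraction $2/9$ of the edges of a $3$-uniform hypergraph on average. So Lemma~\ref{lem:rs} applies to $\ex(N;\cF)$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
Let $\cF$ consist of the $4$-cycle, so that $L^*=\ex(2m;\cF)$. Put $k=q+1$. The incidence graph of a plane of order $q$ is $\cF$-free and has $2m$ vertices and $km$ edges.

The converse is Reiman's count \cite{Rei58}. Take an $\cF$-free configuration with exactly $km$ edges and at most $2m$ vertices. Add isolated vertices so that the parts have sizes $m+t$ and $m-t$, where $0\le t<m$. Two vertices of the smaller part have at most one common neighbour. By the Cauchy--Schwarz inequality,
\[
\frac{(km)^2}{m+t}-km\le(m-t)(m-t-1).
\]
Multiply by $m+t$ and use $k^2-k=m-1$ to get
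\[
m^2(m-1)-kmt\le(m^2-t^2)(m-t-1)\le m^2(m-1-t).
\]
Since $k<m$, this forces $t=0$ and equality throughout. All degrees in one part then equal $k$, and any two vertices of the other part have exactly one common neighbour. This is a $2$-$(q^2+q+1,q+1,1)$ design, that is, a projective plane of order $q$.
\end{proof}

\section{Hardness of computing the smallest list size}\label{sec:hard}
It remains to express tilings through forbidden configurations. The encoding uses standard techniques, and we include it for completeness.

\begin{lemma}\label{lem:encode}
There are a finite family $\cF$ of bipartite configurations, each with at least two edges, and an integer $d$ with the following property. For $q\ge2$ and $N=20dq^2$, the $q\times q$ grid has a valid tiling if and only if $\ex(N;\cF)\ge dN/2$.
\end{lemma}
\begin{proof}
\emph{Boards.} A \emph{board} is a finite set of cells with four partial injections $\east$, $\north$, $\half_\east$, $\half_\north$. Each cell has a colour, consisting of a tile, an east parity, a north parity and a diagonal flag. An \emph{origin} is a cell with no west and no south neighbour. We require the following local rules.
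\begin{enumerate}
\item If a cell has a neighbour in a horizontal direction and one in a vertical direction, then the two moves can be made in either order, with the same result.
\item For $r\in\{\east,\north\}$, the $r$-parity alternates along $r$, and $\half_r$ is defined on all $r$-even cells. If $c$ is $r$-even and $r^2(c)$ exists, then $\half_r(r^2(c))=r(\half_r(c))$.
\item Adjacent tiles obey the tiling rules. A cell that lacks a neighbour in some horizontal direction and in some vertical direction carries the designated tile.
\item Origins are diagonal. A diagonal cell $c$ has an east neighbour if and only if it has a north neighbour, and in that case $\north(\east(c))$ is diagonal.
\end{enumerate}
A valid tiling of $\{0,\dots,q-1\}^2$ gives a board with one origin, by setting $\half_\east(2i,j)=(i,j)$ and $\half_\north(i,2j)=(i,j)$.

Conversely, take a board with $q^2$ cells and at most one origin. Rule 2 excludes cycles, as in \cite{DK17}. Indeed, a shortest $r$-cycle has even length $2m$, and an even cell $c$ on it satisfies $r^m(\half_r(c))=\half_r(c)$, which gives a shorter cycle. By rule 1, vertical moves preserve the existence of a neighbour in each horizontal direction, and vice versa. Going west as far as possible and then south as far as possible therefore reaches an origin $o$. So every cell is $\east^i(\north^j(o))$ for a unique pair $(i,j)$. These pairs form a rectangular grid by rule 1, and a square by rule 4. Rule 3 makes its tiling valid.

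\emph{Regular graphs.} Replace each cell by ten nodes of a multigraph: a centre, an in-port and an out-port for each injection, and a colour node. Join the centre to the eight ports with multiplicities $2,\dots,9$. Join it to the colour node with a multiplicity of at least $10$ that identifies the colour. Whenever an injection maps $c$ to $c'$, join the corresponding out-port of $c$ to the corresponding in-port of $c'$ by a single edge. Let $d\ge10$ be a constant bound on the degrees.

Next replace each node $u$ by a \emph{block}: a complete bipartite graph with $d$ vertices on each side, minus a matching of size $\deg u$. For each edge $uu'$ of the multigraph, add one edge from the left side of $u$ to the right side of $u'$, and one from the left side of $u'$ to the right side of $u$. Use each endpoint of a deleted edge exactly once. Any resulting graph is called an \emph{encoding}. It is $d$-regular and bipartite, with $20d$ vertices per cell.

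Two vertices on the same side have at least $d-2$ common neighbours if they lie in the same block, and at most $2$ otherwise. Each vertex has at least $d-1$ neighbours in its own block. So blocks can be recognized within a bounded distance. The same is then true of multiplicities, cells, ports, colours and rules 1--4.

Define the $\rho$-ball about a vertex as the rooted subgraph formed by the edges with an endpoint at distance less than $\rho$ from it. For a suitable constant $\rho$, a $d$-regular bipartite graph is an encoding if and only if all its $\rho$-balls belong to a fixed allowed list. The ball also identifies the block of its root, and tells whether that block is the centre of an origin.

\emph{Forbidden family.} Let $\cF$ consist of the following graphs:
\begin{itemize}
\item the two stars with $d+1$ edges;
\item all $\rho$-balls of $d$-regular bipartite graphs that are not on the allowed list;
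\item all unions of two $\rho$-balls in an encoding whose roots lie in the centre blocks of two different origins.
\end{itemize}
These graphs have bounded size, so $\cF$ is finite. In a $d$-regular graph, any copy of a $\rho$-ball is the entire $\rho$-ball about the image of its root, because all its inner vertices already have degree $d$. Thus a $d$-regular bipartite graph is $\cF$-free exactly when it encodes a board with at most one origin.

Finally, an $\cF$-free configuration has maximum degree at most $d$. If it has at most $N$ vertices and at least $dN/2$ edges, it is $d$-regular on exactly $N$ vertices, and its board has $q^2$ cells. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Use $\cA_\cF$ for the family of Lemma~\ref{lem:encode}. Given $q\ge2$, set $N=20dq^2$, $\Gamma=N^{-2}$, $\Lambda=(N-2)\Gamma$ and $L=dN/2-1$. These numbers have $O(\log q)$ bits. By Theorem~\ref{thm:turan}, $L^*>L$ exactly when the grid has a valid tiling.

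In the unconstrained case use $\cA_\cF(\Gamma,\Lambda)$. Its transition probabilities have $O(\log q)$ bits, and it has the same $L^*$ by \eqref{eq:round}. Lemma~\ref{lem:gi} now gives NEXP-hardness in both cases. The last two assertions follow from $\mathrm P\ne\mathrm{EXP}$ and from $L=O(q^2)$.
\end{proof}

\section{List decoding binary AVMACs}\label{sec:binary}
\subsection{Reduction to bounded functions}
We now prove Theorem~\ref{thm:binary}. Write an assignment as $(x,y)$, with signs $x_i$ on the left vertices and $y_j$ on the right ones. An \emph{edge restriction} of $h\colon\{\pm1\}^\cV\to\mathbb R$ is a function of $(x_i,y_j)$, where $\{i,j\}\in\cE$, obtained by fixing all other variables. Call $h$ a \emph{witness} for the configuration if all its edge restrictions lie in $\cH$.

\begin{lemma}\label{lem:witness}
There is $c>0$ such that the following holds for $0<\delta\le c$. A symmetrizable configuration has a witness with $\|h\|\le1/\delta$. A configuration that has a witness with $\|h\|\le c/\delta$ is symmetrizable.
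\end{lemma}
\begin{proof}
Take the mean of $z$ in \eqref{eq:symm}. A configuration is symmetrizable if and only if some function has all its edge restrictions in $\delta w+(1-\delta)\operatorname{conv}\cJ$. Such a function is bounded by $1$, and dividing it by $\delta$ gives a witness.

The set $\operatorname{conv}\cJ$ is symmetric, so it contains the ball of some radius $4c\le1$ about $0$ in $\spn\cJ$. Let $h$ be a witness with $\|h\|\le c/\delta$. Each edge restriction of $\delta h$ is $\delta w+u$, where $u\in\spn\cJ$ and $\|u\|\le c+\delta\le4c(1-\delta)$. Hence $u\in(1-\delta)\operatorname{conv}\cJ$.
\end{proof}

By \eqref{eq:cai}, we must find how many edges are possible for a witness of a given norm. Write a member of $\cH$ as $u_0+u_1x+u_2y+u_{12}xy$. If $\cH$ does not meet $\spn\{1,x,y\}$, the affine function $u_{12}$ never vanishes on $\cH$. It is therefore a constant $\theta\ne0$, and $\spn\cJ\subseteq\spn\{1,x,y\}$. In that case every witness satisfies
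\begin{equation}\label{eq:fourier}
\hat h(e)=\theta\quad\text{for each edge $e$},\qquad
\hat h(U)=0\quad\text{if $U$ strictly contains an edge.}
\end{equation}
This applies in the second and third cases of the theorem. In the second case, $\cH$ would otherwise equal $\spn\{1,x,y\}$ and contain a constant.

\subsection{Achievability}
Assume that $\cH$ contains no function of $x$ alone or of $y$ alone. Let $h$ be any witness. We bound $|\cE|$ in terms of $\|h\|$.

\subsubsection{The bound $|\cE|=O(\|h\|^2)$}
The affine space $\cH$ is disjoint from the space of functions of $y$ alone. So some linear functional $\omega$ vanishes on the latter and equals $1$ on $\cH$. It has the form
\[
\omega(u)=p\,[u(1,1)-u(-1,1)]+p'\,[u(1,-1)-u(-1,-1)].
\]
Fix a right vertex $j$, and consider $p\,h|_{y_j=1}+p'\,h|_{y_j=-1}$. Changing any neighbour of $j$ from $-1$ to $1$ increases this function by exactly $1$. Changing all of them gives $\deg j\le2(|p|+|p'|)\|h\|$. The left degrees are $O(\|h\|)$ in the same way.

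Since $\omega$ vanishes on constants, we can write $\omega=C(\E_{\mu_+}-\E_{\mu_-})$ for some $C>0$ and distributions $\mu_\pm$ on $\{\pm1\}^2$. Take a matching with $\nu$ edges, and fix all variables outside it. Draw its pairs independently from $\mu_-$, and then switch them to $\mu_+$ one at a time. Each switch raises $\E h$ by $1/C$, so $\nu\le2C\|h\|$. Every edge meets a maximal matching, and therefore $|\cE|=O(\|h\|^2)$.

\subsubsection{The bound $|\cE|=O(\|h\|^{4/3})$ in the second case}
The witness need not be bilinear, since \eqref{eq:fourier} leaves free all coefficients on sets that contain no edge. These can have arbitrarily high degree, so Littlewood's inequality does not apply directly. We cancel them by resampling.

For a left vertex $i$, let $\sigma_i(y)$ be the sign of $\sum_{j\sim i}y_j$, taken to be $1$ when the sum is $0$. Let $y$ and $y'$ be independent and uniform. We claim that
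\begin{equation}\label{eq:resample}
\E\,h(\sigma(y),y)-\E\,h(\sigma(y'),y)=\theta\sum_i\E\Big|\sum_{j\sim i}y_j\Big|.
\end{equation}
Consider a monomial $\prod_{i\in A}x_i\prod_{j\in B}y_j$ with no edge between $A$ and $B$. The product $\prod_{i\in A}\sigma_i(y)$ depends only on coordinates outside $B$. So this monomial contributes equally to the two expectations. By \eqref{eq:fourier}, the only other monomials are $\theta x_iy_j$ with $\{i,j\}\in\cE$. They contribute the right-hand side of \eqref{eq:resample} to the first expectation and $0$ to the second. This proves the claim.

Put $S=2\sqrt3\,\|h\|/|\theta|$. By \eqref{eq:khin}, \eqref{eq:resample} and the same argument with the parts exchanged,
\[
\sum_{i\text{ left}}\sqrt{\deg i}\le S,\qquad\sum_{j\text{ right}}\sqrt{\deg j}\le S.
\]
The vertices of degree at most $S^{2/3}$ meet at most $2S\cdot S^{1/3}$ edges. Each part has at most $S^{2/3}$ vertices of larger degree, and at most $S^{4/3}$ edges join these to one another. Hence $|\cE|\le3S^{4/3}$.

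\subsubsection{The bound $|\cE|\le\|h\|/|\theta|$ in the third case}
Here $\spn\cJ$ is a proper subspace of $\spn\{1,x,y\}$ containing $1$. So $\alpha u_1+\beta u_2$ is constant on $\cH$ for some $(\alpha,\beta)\ne(0,0)$. For each edge $\{i,j\}$ with $i$ on the left, and each nonempty $U$ disjoint from it, this gives
\begin{equation}\label{eq:slide}
\alpha\,\hat h(U\cup\{i\})+\beta\,\hat h(U\cup\{j\})=0.
\end{equation}

Suppose first that $\beta=0$. By \eqref{eq:fourier} and \eqref{eq:slide}, the only sets containing $i$ that can have a nonzero coefficient are $\{i\}$ and $\{i,j\}$. Each left vertex therefore has a single neighbour $j(i)$, and
\[
h(x,y)=\sum_ix_i\big(\hat h(\{i\})+\theta y_{j(i)}\big)+h_0(y).
\]
For each $y$, a suitable choice of $x$ gives $\|h\|\ge\sum_i|\hat h(\{i\})+\theta y_{j(i)}|$. Averaging over $y$ gives $\|h\|\ge|\theta||\cE|$. The case $\alpha=0$ is symmetric.

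Now let $\alpha\beta\ne0$. Take a set $U$ with $|U|\ge2$, and move one of its elements along an edge to a vertex outside $U$. By \eqref{eq:slide}, the coefficient is multiplied by $-\alpha/\beta$ for a move from left to right, and by $-\beta/\alpha$ for a move from right to left. This has two consequences.
\begin{itemize}
\item If $|U|\ge3$ and two elements of $U$ lie in one connected component, then $\hat h(U)=0$. Choose a closest such pair, move one of them along a shortest path until they are adjacent, and apply \eqref{eq:fourier}.
\item If a left vertex $i$ and a right vertex $j$ lie in one component, then $\hat h(\{i,j\})=\theta$. Moving $i$ next to $j$ takes an even number of steps, and the factors cancel.
\end{itemize}
Give each component an independent uniform sign, and let $(x,y)$ assign to each vertex the sign of its component. Then $\frac12\E[h(x,y)-h(-x,y)]$ is the sum of $\hat h(U)$ over the sets $U$ that meet every component in an even number of vertices and have an odd number of left vertices. By the two facts above, this sum is $\theta$ times the number of left--right pairs in a common component. That number is at least $|\cE|$, so again $\|h\|\ge|\theta||\cE|$.

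With Lemma~\ref{lem:witness} and \eqref{eq:cai}, these three bounds give the upper bounds of Theorem~\ref{thm:binary}.

\subsection{Converse}
We exhibit witnesses of small norm. Recall that $\cH$ is closed under adding constants.
\begin{itemize}
\item If $\cH$ contains a function of one variable, it is a witness for every star centred at that variable. The norm does not depend on the number of leaves. So $L^*=\infty$ for small $\delta$.
\item If $u_1x+u_2y\in\cH$, then $u_1\sum_ix_i+u_2\sum_jy_j$ is a witness for the complete bipartite graph with $m$ vertices on each side. It has $m^2$ edges, and the norm is $O(m)$.
\item In the second case, let $H$ be the Sylvester--Hadamard matrix of order $m$, a power of $2$. Join $i$ to $j$ when $H_{ij}=1$. This configuration has $m(m+1)/2$ edges. Every edge restriction of $h=\theta\,x^\top Hy$ has $u_{12}=\theta$, and so lies in $\cH$. The operator norm of $H$ is $\sqrt m$, whence $\|h\|\le|\theta|m^{3/2}$.
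\item In every case, $\sum_{i=1}^mw(x_i,y_i)$ is a witness for a matching with $m$ edges. Its norm is at most $m$.
\end{itemize}
In the last three constructions, take $m$ as large as the bound $\|h\|\le c/\delta$ allows. Lemma~\ref{lem:witness} and \eqref{eq:cai} give lower bounds on $L^*$ of order $\delta^{-2}$, $\delta^{-4/3}$ and $\delta^{-1}$, respectively. This completes the proof of Theorem~\ref{thm:binary}.\hfill$\square$

\begin{remark}
In the second case, the shapes used in \cite{Nit13} give only $O(\delta^{-1})$. For matchings this was shown above. For a complete bipartite graph, \eqref{eq:fourier} gives $\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,h(\epsilon\mathbf1,\epsilon'\mathbf1)=4\theta|\cE|$, so $|\cE|\le\|h\|/|\theta|$.
\end{remark}

\section{Open questions and future directions}\label{sec:open}
\begin{itemize}
\item Consider the $K$-user version of \eqref{eq:binary} in which $w$ is the product of all inputs and the jammer chooses a signed product of a proper subset of them. Is the exponent $2K/(K+1)$, as in the Bohnenblust--Hille inequality \cite{BH31}? The cancellation in \eqref{eq:resample} uses $K=2$.
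\item Lemma~\ref{lem:rigid} uses input symbols to tell vertices apart. Does Theorem~\ref{thm:turan} hold with binary inputs? Which exponents occur for a given output alphabet size?
\item Theorem~\ref{thm:hard} concerns exact values. For unconstrained two-user channels, \cite{Nit13} determines $L^*$ up to squaring. Can $L^*$ be approximated within a constant factor in time polynomial in $L^*$ and the input length, for fixed alphabets?
\end{itemize}

\end{document}
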